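# On worst-case recovery rates in the all-or-nothing regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal drawn uniformly from $M$ unit vectors and observed in Gaussian noise at signal-to-noise ratio $2\beta\log M$, with $\beta>1$ fixed and $M\to\infty$. The overlap rate function of the prior is assumed to be at least $2t/(1+t)-\delta$, with $\delta\to0$. For such priors, Corinzia, Penna, Szpankowski and Buhmann obtained recovery rates down to $(\log M)^{-1/2+\epsilon}$. We determine how far this can be improved. Up to absolute constants, the worst-case minimum mean-square-error (MMSE) is
$$\frac{\delta+(\log M)^{-1}\log\frac{\beta}{\beta-1}}{\sqrt{\beta(\beta-1)}}.$$
When also $\delta\log M\to\infty$, we find the exact asymptotics of the worst-case mean-square-error of the maximum-likelihood estimator (MLE): it is $\delta/(\sqrt\beta-1)$ for $\beta\le4$ and $4\delta/\beta$ for $\beta\ge4$. In this regime the two worst-case errors have different critical exponents as $\beta\downarrow1$, namely $1/2$ and $1$.

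## I. Introduction

In many sparse estimation problems, the optimal error falls from its trivial value to zero at a single critical signal-to-noise ratio (snr). This *all-or-nothing* phenomenon (AoN) is a statement about limits, and it leaves open how small the error is above the threshold. The rate matters whenever one passes from the square loss to a finer one, such as the probability of error.

Corinzia, Penna, Szpankowski and Buhmann [1] raised this question for the Gaussian additive model with a uniform prior on $M$ unit vectors. Their Theorem 1 assumes that the overlap condition of Niles-Weed and Zadik [2] holds up to a slack $o(\tau)$. It concludes that the MMSE above the threshold is $o(\tau)$, provided that $(\log M)^{-1/2+\epsilon}\in o(\tau)$. This rate is the input to their analysis of the MLE. Here we find the best rate that the overlap condition can guarantee, for both estimators.

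### A. Contribution

Let the snr be a fixed multiple $\beta>1$ of the threshold $2\log M$, and let the slack $\delta$ vanish as $M\to\infty$.

- Theorem 1 gives the worst-case MMSE up to constants that do not depend on $\beta$. In particular, the conclusion of [1, Theorem 1] holds for all priors satisfying its overlap hypothesis if and only if $(\log M)^{-1}\in o(\tau)$. The upper bound uses an inequality between the MMSE and the Bhattacharyya sum of the prior, Equation (7), which to our knowledge is new.
- Theorem 2 shows that the MLE has the same worst-case order in $\delta$ and $M$. It also gives the exact constant for every $\beta>1$ when $\delta\log M\to\infty$. On the extremal priors, the MLE loses a factor of order at least $(\beta-1)^{-1/2}$ near the threshold, even against estimators constrained to the support of the prior.
- Theorem 3 concerns zero slack. The MLE then recovers the signal exactly with probability bounded below by an absolute constant, for every fixed $\beta>1$. This probability need not tend to one.

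### B. Related work

The AoN has been established for sparse regression [3], [4], sparse matrix and tensor PCA [5], [2], and planted subgraphs [6], [7]. Exact recovery for the specific prior of the planted sub-hypergraph problem is studied in [8]. For the general class of priors defined by the overlap condition, [2] proves that the MMSE vanishes, and [1] gives the best rate known to us. We know of no earlier worst-case lower bound for this class.

Several of our tools are classical. Lemma 2 is a form of Berlekamp's tangential bound [9], and the same conditioning appears in [1], [2]. Lemma 6 localizes the fact that the cutoff rate is at most the mutual information [10]. The interpolation in Lemma 3 is the one behind the I-MMSE relation [11] and Verdú's mismatched estimation formula [12]. What we add is to center the mismatched prior at the unknown signal, and to observe that the result is still a valid estimator at a different snr.

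Zadik [13] and Pathak and Zhivotovskiy [14] express the Gaussian width as an integral of the error of the MLE or of least squares. Our Equation (10) is close to the convexity argument in [13, Proposition 2.3]. That least squares can be far from optimal on general convex sets was shown by Chatterjee [15].

## II. Setting

We observe
$$Y=\sqrt\lambda\,X+Z, \tag{1}$$
where $X$ is uniform on a set $S\subset\mathbb R^n$ of $M$ unit vectors and $Z$ is an independent standard Gaussian vector. The MLE is $\hat X=\operatorname{argmax}_{x\in S}\langle Y,x\rangle$, which is almost surely unique. We write
$$\mathrm{MMSE}(\lambda)=\mathbb E\|X-\mathbb E[X|Y]\|^2,\qquad \mathrm{MSE}_{\rm ML}(\lambda)=\mathbb E\|X-\hat X\|^2,$$
and $\mathrm{MEP}(\lambda)=\mathbb P[\hat X\ne X]$ for the minimum error probability. Let $H(\lambda)$ be the conditional entropy of $X$ given $Y$, in nats. The MMSE is nonincreasing in $\lambda$, and the I-MMSE relation [11] states that $H'(\lambda)=-\frac12\mathrm{MMSE}(\lambda)$.

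We set $L=\log M$ and $\lambda_c=2L$. The set of points of $S$ within distance $R$ of $x$ is denoted by $S(x,R)$, and $\zeta$ is a standard Gaussian variable.

**Definition 1.** For independent draws $X,X'$ from the prior, the overlap rate function is $r(t)=-L^{-1}\log\mathbb P[\langle X,X'\rangle\ge t]$. For $\delta\ge0$, the prior is *$\delta$-admissible* if
$$r(t)\ge\frac{2t}{1+t}-\delta\qquad\text{for all }t\in[0,1].$$

With $\Delta=\delta L$, this condition is equivalent to
$$\mathbb E\,\#\{x\in S:\langle X,x\rangle\ge t\}\le\exp\Big(L\,\frac{1-t}{1+t}+\Delta\Big),\qquad t\in[0,1]. \tag{2}$$

**Definition 2.** The *worst-case errors* $\mathrm{MMSE}^*(\beta)$ and $\mathrm{MSE}^*_{\rm ML}(\beta)$ are the suprema of $\mathrm{MMSE}(\beta\lambda_c)$ and $\mathrm{MSE}_{\rm ML}(\beta\lambda_c)$ over all $\delta$-admissible priors on $M$ points, in any dimension.

Throughout, $M\to\infty$, $\delta=\delta_M\to0$, and $\beta$ is fixed. The case $\delta=0$ is allowed. By [2, Theorem 2], such priors satisfy the AoN: $\mathrm{MMSE}(\beta\lambda_c)$ tends to $1$ for $\beta<1$ and to $0$ for $\beta>1$. The phrase "for large $M$" and the asymptotic notation may depend on the sequence $\delta_M$ and on fixed parameters such as $\beta$. They never depend on the prior.

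## III. Optimal recovery asymptotics

For $\beta>1$ define
$$B=\sqrt{\beta(\beta-1)},\qquad \Psi=\frac1B\Big(\delta+\frac1L\log\frac{\beta}{\beta-1}\Big).$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every fixed $\beta>1$, every sequence $\delta\to0$ and all large $M$,*
$$c_0\Psi\le\mathrm{MMSE}^*(\beta)\le6\Psi. \tag{3}$$
*If moreover $\delta L\to\infty$, then*
$$\max\Big\{\frac1{\beta-1/2},\frac1{\sqrt{8e}\,B}\Big\}-o(1)\le\frac{\mathrm{MMSE}^*(\beta)}{\delta}\le\frac1B+o(1). \tag{4}$$

The two constants in (4) differ by a factor below $4.7$ for every $\beta>1$, and below $1.07$ for $\beta\ge2$.

*Proof of the upper bounds.* We start with two consequences of admissibility. The proofs of all lemmas are in the appendices.

**Lemma 1.** *Let $1<\theta<\alpha$, $R=2\sqrt{1-\theta/\alpha}$ and $0\le\rho\le R$. Every $\delta$-admissible prior satisfies*
$$\mathbb E\sum_{x\in S:\ \rho\le\|x-X\|\le R}e^{-\alpha\lambda_c\|x-X\|^2/8}\le\frac{\theta}{\theta-1}\,e^{\Delta-(\theta-1)L\rho^2/4}.$$

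**Lemma 2.** *Fix $\alpha>1$ and $\rho>0$. Uniformly over $\delta$-admissible priors and over $\lambda\ge\alpha\lambda_c$, we have $\mathbb P[\|\hat X-X\|\ge\rho]\le e^{-\Omega(L)}$.*

For $a>0$, $\gamma\ge0$ and a nonempty set $A\subset S$, define
$$\omega_\gamma(x)=\exp\Big(\sqrt\gamma\,\langle Z,x-X\rangle-\frac{a+\gamma}2\|x-X\|^2\Big),\qquad \bar x_\gamma(A)=\frac{\sum_{x\in A}\omega_\gamma(x)\,x}{\sum_{x\in A}\omega_\gamma(x)}.$$
Note that $\omega_\gamma(X)=1$ and $\mathbb E_Z\,\omega_\gamma(x)=e^{-a\|x-X\|^2/2}$.

**Lemma 3.** *If $A\subset S$ is a function of $X$ and contains $X$, then*
$$\int_0^\infty\mathbb E\|\bar x_\gamma(A)-X\|^2\,d\gamma\le2\,\mathbb E\log\sum_{x\in A}e^{-a\|x-X\|^2/2}.$$

The weights appear to require knowledge of $X$. However, since all points have unit norm, for $\gamma>0$ we have
$$\omega_\gamma(x)\propto e^{\sqrt\gamma\langle Y_\gamma,x\rangle},\qquad Y_\gamma=\frac{a+\gamma}{\sqrt\gamma}X+Z, \tag{5}$$
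with a proportionality factor that does not depend on $x$. Hence $\bar x_\gamma(S)$ is an estimator in the model (1) at snr $(a+\gamma)^2/\gamma$. This snr is always at least $4a$. Solving a quadratic inequality shows that, for $\lambda>4a$,
$$\{\gamma>0:(a+\gamma)^2/\gamma\le\lambda\}\ \text{ is an interval of length }\sqrt{\lambda(\lambda-4a)}. \tag{6}$$
On this interval the error of $\bar x_\gamma(S)$ is at least $\mathrm{MMSE}(\lambda)$. Taking $a=\lambda_0/4$ in Lemma 3 gives, for every $S$ and all $\lambda>\lambda_0>0$,
$$\mathrm{MMSE}(\lambda)\le\frac{2}{\sqrt{\lambda(\lambda-\lambda_0)}}\;\mathbb E\log\sum_{x\in S}e^{-\lambda_0\|x-X\|^2/8}. \tag{7}$$

Near the threshold, admissibility controls only the part of this sum that is close to $X$, so we localize the argument. Fix $1<\theta<\alpha<\beta$, take $R$ as in Lemma 1, and set $a=\alpha\lambda_c/4$. Let $\hat X_\gamma$ be the MLE computed from $Y_\gamma$, and put
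$$U_\gamma=\bar x_\gamma\big(S(X,R)\big),\qquad V_\gamma=\bar x_\gamma\big(S(\hat X_\gamma,2R/3)\big).$$
By (5), $V_\gamma$ is a function of $Y_\gamma$.

On the event $\|\hat X_\gamma-X\|<R/3$ we have
$$S(X,R/3)\subset S(\hat X_\gamma,2R/3)\subset S(X,R).$$
The largest of these sets has total weight at least $1$ and diameter at most $2$. On this event, therefore,
$$\|U_\gamma-V_\gamma\|\le2W_\gamma,\qquad W_\gamma=\sum_{x\in S:\ R/3\le\|x-X\|\le R}\omega_\gamma(x).$$
Lemma 1 and $\Delta\in o(L)$ give $\mathbb EW_\gamma\le e^{-\Omega(L)}$. Lemma 2 applies because $Y_\gamma$ has snr at least $\alpha\lambda_c$. Since $U_\gamma$ and $V_\gamma$ lie in the unit ball, uniformly in $\gamma$ we get
$$\mathbb E\|V_\gamma-X\|^2-\mathbb E\|U_\gamma-X\|^2\le8\,\mathbb EW_\gamma+4\,\mathbb P[\|\hat X_\gamma-X\|\ge R/3]\le e^{-\Omega(L)}.$$

For $\lambda=\beta\lambda_c$, the interval (6) has length $2L\sqrt{\beta(\beta-\alpha)}$, and on it the error of $V_\gamma$ is at least $\mathrm{MMSE}(\beta\lambda_c)$. We average over this interval and bound the integrated error of $U_\gamma$ by Lemma 3, Jensen's inequality and Lemma 1 with $\rho=0$. The result is
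$$\mathrm{MMSE}(\beta\lambda_c)\le\frac{\delta+L^{-1}\log\frac\theta{\theta-1}}{\sqrt{\beta(\beta-\alpha)}}+e^{-\Omega(L)}. \tag{8}$$

Choose $\alpha=(1+\beta)/2$ and $\theta=(3+\beta)/4$. Then $\frac\theta{\theta-1}=1+\frac4{\beta-1}\le(\frac\beta{\beta-1})^4$, so (8) is at most $4\sqrt2\,\Psi+o(1/L)\le6\Psi$. If $\delta L\to\infty$, we instead divide (8) by $\delta$, let $M\to\infty$, and then let $\alpha\downarrow1$. This gives the upper bound in (4). ∎

*Proof of the lower bounds.* Our priors consist of many orthogonal copies of a small configuration. For a finite set $C$ in a Euclidean space, define
$$\nu_C(\ell)=\frac{\#\{(c,c')\in C^2:0<\|c-c'\|^2\le8\ell\}}{|C|},\qquad \Theta_C=\frac1{|C|}\sum_{c,c'\in C}e^{-\|c-c'\|^2/8}.$$
Let $\mathrm{mmse}_C(\beta)$ be the MMSE of a uniform point $c\in C$ given $\sqrt\beta\,c+Z$.

**Lemma 4.** *Let $|C|\le\sqrt M$, $\max_{c\in C}\|c\|^2\le\lambda_c$ and $q\in(0,1]$. Map $C$ to the unit sphere by*
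$$c\mapsto\lambda_c^{-1/2}\big(c,\sqrt{\lambda_c-\|c\|^2}\big).$$
*Place $\lfloor qM/|C|\rfloor$ copies of the image in mutually orthogonal subspaces. Complete them to $M$ points with orthonormal vectors orthogonal to all copies. Then the following hold.*

1. *The prior is $\delta$-admissible if $q\,\nu_C(\ell)\le e^{\ell+\Delta}-1$ for all $\ell\ge0$. This is the case whenever $\Theta_C\le e^\Delta$.*
2. *The signal lies in one of the copies with probability at least $q-M^{-1/2}$.*
3. *If all points of $C$ have the same norm, then $\lambda_c\,\mathrm{MMSE}(\beta\lambda_c)\ge(q-M^{-1/2})\,\mathrm{mmse}_C(\beta)$.*

The *box with weights* $\ell_1,\dots,\ell_k>0$ is the set $C=\prod_i\{\pm\sqrt{2\ell_i}\}$. For a box, $\nu_C(\ell)$ counts the nonempty sets of coordinates of total weight at most $\ell$, and $\Theta_C=\prod_i(1+e^{-\ell_i})$.

**Lemma 5.** *A box satisfies $\mathrm{mmse}_C(\beta)\ge\sum_if(\ell_i)$, where $f(\ell)=2\ell e^{-\beta\ell}/\sqrt{1+2\beta\ell}$.*

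For the weight $\ell_*=\frac1{2(\beta-1)}$ we have
$$f(\ell_*)=\frac{e^{-\ell_*}}{\sqrt{e(\beta-1)(2\beta-1)}}\ge\frac{e^{-\ell_*}}{\sqrt{2e}\,B}. \tag{9}$$
We use four configurations. In each of them, $\log|C|$ and $\max\|c\|^2$ are $O(1+\Delta)=o(L)$, so the size conditions of Lemma 4 hold for large $M$.

*(a) A cube.* Suppose that $\Delta\ge e^{-\ell_*}$. Take $q=1$ and $k=\lfloor\Delta e^{\ell_*}\rfloor$ weights equal to $\ell_*$. Then $\Theta_C\le e^\Delta$, and (9) gives
$$\lambda_c\,\mathrm{MMSE}^*(\beta)\ge(1-o(1))\frac{ke^{-\ell_*}}{\sqrt{2e}\,B}.$$
Here $ke^{-\ell_*}\ge\Delta/2$. If $\Delta\to\infty$, then $ke^{-\ell_*}\sim\Delta$, which gives the second lower bound in (4).

*(b) A pair.* Take the single weight $\ell_*$ and $q=\min\{1,e^{\ell_*+\Delta}-1\}$. The prior is admissible because $\nu_C(\ell)=\mathbf 1\{\ell\ge\ell_*\}$. Since $q\ge\min\{1,\ell_*\}$ is bounded away from zero,
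$$\lambda_c\,\mathrm{MMSE}^*(\beta)\ge(1-o(1))\frac{qe^{-\ell_*}}{\sqrt{2e}\,B}.$$
If $\Delta<e^{-\ell_*}$, then $qe^{-\ell_*}=\min\{e^{-\ell_*},e^\Delta-e^{-\ell_*}\}\ge\Delta$. If $\beta\ge5/4$, then $\ell_*\le2$, and for every $\Delta\ge 0$,
$$qe^{-\ell_*}\ge\frac{\ell_*}{2e^2}\ge\frac1{4e^2}\log\frac\beta{\beta-1}.$$

*(c) A box with spread weights.* Suppose that $\beta<5/4$. Put $m=\lfloor1/(\beta-1)\rfloor\ge4$, $\sigma=\frac12\log m$ and $q=1$. For each integer $\ell\in(m,2m]$, take $k_\ell=\lfloor\sigma e^\ell/m\rfloor\ge\sigma e^\ell/(2m)$ coordinates of weight $\ell$.

Let $N_i$ be the number of sets of coordinates of total weight $i$. Then $N_ie^{-i}$ is the coefficient of $z^i$ in $\prod_\ell(1+e^{-\ell}z^\ell)^{k_\ell}$. This product is dominated coefficientwise by $e^{\sigma P(z)}$, where $P(z)=m^{-1}\sum_{\ell=m+1}^{2m}z^\ell$. Every positive power of $P$ has all its coefficients at most $1/m$. Hence $N_ie^{-i}\le e^\sigma/m\le1/2$ for $i\ge1$.

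It follows that $\nu_C(\ell)\le\frac{e}{2(e-1)}e^\ell\le e^\ell-1$ for $\ell\ge5$. Also $\nu_C(\ell)=0$ for $\ell<5$, so the prior is $0$-admissible.

For $m<\ell\le2m$ we have $(\beta-1)\ell\le2$ and $1+2\beta\ell\le4\ell$. Thus $f(\ell)\ge\sqrt m\,e^{-\ell-2}$, and
$$\lambda_c\,\mathrm{MMSE}^*(\beta)\ge(1-o(1))\frac{\sqrt m\,\log m}{4e^2}.$$
This is at least an absolute constant times $B^{-1}\log\frac\beta{\beta-1}$, because the latter is at most $\sqrt{m+1}\,\log(m+2)$.

Up to absolute constants, (a) and (b) bound $\lambda_c\mathrm{MMSE}^*(\beta)$ below by $\Delta/B$, while (b) and (c) bound it below by $B^{-1}\log\frac\beta{\beta-1}$. The larger of two numbers is at least half their sum, so (3) follows.

*(d) A simplex.* Let $\Delta\to\infty$ and fix $\beta'>\beta$. Let $K$ be the largest integer with $K^{1-1/(2\beta')}\le e^\Delta/2$. Take $q=1$ and let $C$ consist of $K$ orthogonal vectors of squared norm $(2/\beta')\log K$. Then $\Theta_C\le1+K^{1-1/(2\beta')}\le e^\Delta$.

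The uniform prior on $K$ orthonormal vectors has an AoN at snr $2\log K$ [2, Theorem 2]. Our snr is the fraction $\beta/\beta'<1$ of that value, so
$$\mathrm{mmse}_C(\beta)\sim\frac2{\beta'}\log K\sim\frac{2\Delta}{\beta'-1/2}.$$
Applying Lemma 4 and then letting $\beta'\downarrow\beta$ gives the first lower bound in (4). ∎

**Corollary 1.** *Fix $\beta>1$ and let $0<\tau=\tau_M\to0$. The following are equivalent.*

1. *Every sequence of priors that is $\delta$-admissible with $\delta\in o(\tau)$ has $\mathrm{MMSE}(\beta\lambda_c)\in o(\tau)$.*
2. *$\lambda_c^{-1}\in o(\tau)$.*

*Proof.* The upper bound in (3) shows that 2 implies 1. The lower bound with $\delta=0$ gives the converse. ∎

The method of [1] cannot reach this range. It requires $D(\mathbb Q_{\lambda_c}\|\mathbb Q_0)\in o(\lambda_c\tau)$, where $\mathbb Q_\lambda$ is the law of $Y$ and $D$ is the KL divergence. Keeping only the term of the signal shows that the log-likelihood ratio of these two laws is at least $\sqrt{\lambda_c}\langle Z,X\rangle$. Its negative part has mean at most $1/e$ under $\mathbb Q_{\lambda_c}$. So the divergence is at least $\sqrt{\lambda_c/(2\pi)}-1/e$ for every prior, and the requirement forces $\lambda_c^{-1/2}\in o(\tau)$.

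## IV. Maximum-likelihood estimation

For the MLE we can identify the constant. Define
$$\kappa(\beta)=\begin{cases}\dfrac1{\sqrt\beta-1},&1<\beta\le4,\\[2mm] \dfrac4\beta,&\beta\ge4.\end{cases}$$

**Theorem 2.** *Fix $\beta>1$ and let $\delta\to0$. Then $\mathrm{MSE}^*_{\rm ML}(\beta)$ is of order $\delta+1/L$, with constants depending on $\beta$. If moreover $\delta L\to\infty$, then*
$$\mathrm{MSE}^*_{\rm ML}(\beta)=(\kappa(\beta)+o(1))\,\delta.$$

*Proof.* For the upper bound, we evaluate the MLE in a noisier experiment that has the same signal and the same noise vector. Fix $1<\alpha<\beta$. Let $\hat X$ be the MLE at snr $\beta\lambda_c$, and let $(p_x)_{x\in S}$ be the posterior given $\sqrt{\alpha\lambda_c}X+Z$.

The definition of $\hat X$ gives $\langle Z,\hat X-X\rangle\ge\frac12\sqrt{\beta\lambda_c}\,\|\hat X-X\|^2$. Consequently,
$$\log\frac1{p_X}\ge\log\frac{p_{\hat X}}{p_X}=\sqrt{\alpha\lambda_c}\,\langle Z,\hat X-X\rangle-\frac{\alpha\lambda_c}2\|\hat X-X\|^2\ge L\sqrt\alpha\,(\sqrt\beta-\sqrt\alpha)\,\|\hat X-X\|^2.$$
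Taking expectations,
$$\mathrm{MSE}_{\rm ML}(\beta\lambda_c)\le\frac{H(\alpha\lambda_c)}{L\sqrt\alpha\,(\sqrt\beta-\sqrt\alpha)}. \tag{10}$$

**Lemma 6.** *Fix $1<\theta<\alpha$. For large $M$, every $\delta$-admissible prior has $H(\alpha\lambda_c)\le\Delta+\log\frac\theta{\theta-1}+2$.*

Equation (10) and Lemma 6 give the bound $O(\delta+1/L)$. Theorem 1 matches it, since no estimator beats the MMSE. The supremum of $\sqrt\alpha(\sqrt\beta-\sqrt\alpha)$ over $\alpha\in(1,\beta)$ is $1/\kappa(\beta)$. When $\Delta\to\infty$, we therefore also get $\mathrm{MSE}^*_{\rm ML}(\beta)\le(\kappa(\beta)+o(1))\delta$.

It remains to construct a matching prior when $\Delta\to\infty$. It will have *genuine* points, which come in large groups of near-duplicates, and comparatively few *decoys*. The near-duplicates share their posterior mass, so a single decoy can be the posterior mode. The decoys gain likelihood by offering many orthogonal directions to the noise. A parity constraint makes them spend this gain on edges of a cube, where distance costs little likelihood if $\beta$ is close to $1$.

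Fix $s>\sqrt\beta$ and $\varepsilon\in(0,1)$. Set
$$(u,v)=\Big(2,\ \frac{2(2-s)}{s-1}\Big)\ \text{ if }s<2,\qquad (u,v)=\Big(\frac8{s^2},\ 0\Big)\ \text{ if }s\ge2.$$
In both cases,
$$u+v=2\kappa(s^2),\qquad \sqrt{2u}+\frac v2=s\,\kappa(s^2). \tag{11}$$

Write the expected maximum of $k$ independent standard Gaussians as $\eta_k\sqrt{2\log k}$, so that $\eta_k\le1$ and $\eta_k\to1$. Put $b=\sqrt{8\log k}$, and fix $k\ge2$ so large that
$$\frac v{b^2}\le\varepsilon\qquad\text{and}\qquad\frac v{b^2}<(\eta_ks-\sqrt\beta)\,\kappa(s^2). \tag{12}$$
The parameters that depend on $M$ are
$$K=\lfloor e^{(1-\varepsilon)\Delta}\rfloor,\qquad G=\log K,\qquad K'=K\lceil G\rceil,\qquad j=\lfloor vG/b^2\rfloor.$$

Split each word $h\in\{0,1\}^{jk}$ into $j$ blocks of length $k$. Call it *even* if every block has even parity, and *odd* if every block has odd parity. If $j=0$, the empty word is both. The configuration $C\subset\mathbb R^{jk}\times\mathbb R\times\mathbb R^K$ consists of

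- the genuine points $(bh,\ i/K',\ 0)$, with $h$ even and $1\le i\le K'$;
- the decoys $(bh,\ 0,\ \sqrt{uG}\,e_i)$, with $h$ odd and $1\le i\le K$.

Both $\log|C|$ and $\max\|c\|^2$ are $O(G)=o(L)$. Each word occurs in at most $K+K'$ points, and $e^{-b^2/8}=1/k$. So for large $M$,
$$\log\Theta_C\le\log(K+K')+jk\log(1+1/k)\le(1+\varepsilon)G+\log(G+2)\le\Delta.$$
Lemma 4 with $q=1$ thus produces a $\delta$-admissible prior. There are equally many even and odd words, and $K'/K\to\infty$. Hence the signal is a genuine point of some copy with probability $1-o(1)$.

**Lemma 7.** *For this prior at snr $\beta\lambda_c$, with probability $1-o(1)$, some decoy in the copy containing the signal has a larger likelihood than every genuine point of that copy.*

With probability $1-o(1)$, then, $X$ is genuine and $\hat X$ is either a decoy of the same copy or orthogonal to $X$. An even word and an odd word differ in at least $j$ coordinates. In both cases, for large $M$,
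$$\lambda_c\|\hat X-X\|^2\ge jb^2+uG\ge2\kappa(s^2)G-b^2.$$
Therefore $\mathrm{MSE}^*_{\rm ML}(\beta)\ge(1-\varepsilon-o(1))\,\kappa(s^2)\,\delta$. Letting $\varepsilon\downarrow0$ and $s\downarrow\sqrt\beta$ completes the proof. ∎

A sample from the posterior lies in $S$ and has mean-square-error exactly twice the MMSE. Combining Theorem 2 with (4) gives the following separation.

**Corollary 2.** *Fix $\beta>1$, and let $\delta\to0$ with $\delta L\to\infty$. There are $\delta$-admissible priors on which, at snr $\beta\lambda_c$, the mean-square-error of the MLE is at least $\frac12\kappa(\beta)\sqrt{\beta(\beta-1)}-o(1)$ times that of the best estimator with values in $S$. This constant is asymptotic to $(\beta-1)^{-1/2}$ as $\beta\downarrow1$.*

### A. Application to exact recovery

The entropy bound of Lemma 6 diverges as the snr approaches the threshold. The singularity in Theorem 1, on the other hand, is integrable in $\beta$. This yields a jump of the error probability for every prior with zero slack.

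**Theorem 3.** *There is an absolute constant $p_0>0$ such that every sequence of $0$-admissible priors satisfies*
$$\lim\mathrm{MEP}(\beta\lambda_c)=1\ \text{ for }\beta<1,\qquad \limsup\mathrm{MEP}(\beta\lambda_c)\le1-p_0\ \text{ for }\beta>1.$$
*For every $\beta>1$, some such sequence has $\liminf\mathrm{MEP}(\beta\lambda_c)>0$.*

*Proof.* The case $\beta<1$ is the classical strong converse, recalled in Lemma 9.

Let $1<\beta\le3$. For $y\ge\beta$, the quantity $L\,\mathrm{MMSE}(y\lambda_c)$ is at most its value at $\beta$, which stays bounded by Theorem 1. We apply the I-MMSE relation, Lemma 6 with $(\theta,\alpha)=(2,3)$, the reverse Fatou lemma and (3):
$$\begin{aligned}\limsup H(\beta\lambda_c)&=\limsup\Big(H(3\lambda_c)+\int_\beta^3L\,\mathrm{MMSE}(y\lambda_c)\,dy\Big)\\&\le2+\log2+6\int_1^3\frac{\log\frac y{y-1}}{\sqrt{y(y-1)}}\,dy=:h_0<\infty.\end{aligned}$$
By monotonicity, the same bound holds for $\beta>3$. If $(p_x)$ is the posterior at snr $\beta\lambda_c$, Jensen's inequality gives
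$$1-\mathrm{MEP}(\beta\lambda_c)=\mathbb E\max_xp_x\ge\mathbb E\,p_X\ge e^{-H(\beta\lambda_c)}.$$
So we can take $p_0=e^{-h_0}$.

For the last claim, use the pair (b) with $\Delta=0$. Even if the copy is revealed, the error probability is at least $(q-M^{-1/2})\,\mathbb P[\zeta>\sqrt{2\beta\ell_*}]$. ∎

## V. Conclusion

For fixed $\beta>1$ and vanishing slack $\delta$, the overlap condition guarantees a mean-square-error of order $\delta+1/\log M$ and nothing smaller. This holds for both the posterior mean and the MLE. When the slack dominates, their worst-case constants diverge near the threshold as $(\beta-1)^{-1/2}$ and $(\beta-1)^{-1}$, respectively.

We have not determined the exact constant for the MMSE inside the interval (4), and our results do not cover $\beta$ tending to $1$ with $M$. The extremal priors for the MLE use two kinds of points. It is open whether the two exponents still differ for priors with a transitive symmetry group.

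## Appendix A. Postponed proofs of Section III

For unit vectors $x,x'$ with overlap $t$ and distance $d$, put
$$w(x,x')=\frac{1-t}{1+t}=\frac{d^2}{4-d^2}\in[0,\infty].$$
In particular, $w\ge d^2/4$.

*Proof of Lemma 1.* If $d\le R$, then $\alpha\lambda_cd^2/8=\alpha L(1-d^2/4)\,w\ge\theta Lw$. If $d\ge\rho$, then $w\ge\rho^2/4$. The claim follows from Lemma 8 with $w_0=\rho^2/4$. ∎

*Proof of Lemma 2.* Fix $\theta\in(1,\alpha)$. The variable $T=\langle Y,X\rangle$ has law $\mathcal N(\sqrt\lambda,1)$, so
$$\mathbb P[T<\sqrt{\theta\lambda_c}]\le e^{-(\sqrt\alpha-\sqrt\theta)^2L}.$$
Condition on $X$ and on a value $T\ge\sqrt{\theta\lambda_c}$. The point $-X$ cannot be the MLE. For a point $x$ whose overlap with $X$ is $t\in(-1,1)$, the variable $\langle Y,x\rangle$ is distributed as $tT+\sqrt{1-t^2}\,\zeta$. It reaches $T$ with probability
$$\mathbb P\big[\zeta\ge T\sqrt{w(X,x)}\big]\le e^{-\theta Lw(X,x)}.$$
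By Lemma 8, the sum of these bounds over $\|x-X\|\ge\rho$ has mean at most $\frac\theta{\theta-1}e^{\Delta-(\theta-1)L\rho^2/4}$. This is $e^{-\Omega(L)}$ because $\Delta\in o(L)$. ∎

*Proof of Lemma 3.* Let $\phi(\gamma)=\mathbb E\log\sum_{x\in A}\omega_\gamma(x)$. This function is continuous on $[0,\infty)$, and it is nonnegative because $\omega_\gamma(X)=1$. Denote by $[\,\cdot\,]_\gamma$ the average over $x\in A$ with weights proportional to $\omega_\gamma$. For $\gamma>0$,
$$\phi'(\gamma)=\frac1{2\sqrt\gamma}\,\mathbb E\big\langle Z,[x-X]_\gamma\big\rangle-\frac12\,\mathbb E\big[\|x-X\|^2\big]_\gamma.$$
Since $A$ does not depend on $Z$, Gaussian integration by parts gives
$$\mathbb E\big\langle Z,[x-X]_\gamma\big\rangle=\sqrt\gamma\;\mathbb E\Big(\big[\|x-X\|^2\big]_\gamma-\big\|[x-X]_\gamma\big\|^2\Big).$$
Hence $\phi'(\gamma)=-\frac12\mathbb E\|\bar x_\gamma(A)-X\|^2$. The integral in the lemma is therefore at most $2\phi(0)$, which is the claim. ∎

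*Proof of Lemma 4.* The fraction of points that lie in the copies is between $q-M^{-1/2}$ and $q$. This proves 2.

Condition (2) is trivial at $t=0$. For $t>0$, two distinct points with overlap at least $t$ belong to the same copy. Their preimages satisfy $\|c-c'\|^2\le2\lambda_c(1-t)=8\ell$, where $\ell=L(1-t)/2\le L\frac{1-t}{1+t}$. The left side of (2) is thus at most $1+q\,\nu_C(\ell)\le e^{\ell+\Delta}$, as required. If $\Theta_C\le e^\Delta$, then $\nu_C(\ell)\le e^\ell(\Theta_C-1)\le e^{\ell+\Delta}-1$. This proves 1.

Revealing which copy, if any, contains $X$ cannot increase the MMSE. When the norms are equal, the added coordinate is constant on each copy. The remaining problem is to estimate $c/\sqrt{\lambda_c}$ from $\sqrt\beta\,c+Z$, which proves 3. ∎

*Proof of Lemma 5.* The coordinates are independent, so their errors add up. A uniform sign observed at snr $g$ has posterior variance $\cosh^{-2}(\sqrt g\,y)$. The observation $y$ has density $e^{-g/2}\cosh(\sqrt g\,y)$ with respect to the standard Gaussian law. Since $\cosh z\le e^{z^2/2}$, the MMSE of the sign is
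$$e^{-g/2}\,\mathbb E\frac1{\cosh(\sqrt g\,\zeta)}\ge e^{-g/2}\,\mathbb Ee^{-g\zeta^2/2}=\frac{e^{-g/2}}{\sqrt{1+g}}.$$
For a coordinate of weight $\ell$, take $g=2\beta\ell$ and multiply by $2\ell$. ∎

## Appendix B. Postponed proofs of Section IV

*Proof of Lemma 6.* We work at snr $\alpha\lambda_c$, with posterior $(p_x)$ and with $R$ as in Lemma 1. Put
$$A=S(\hat X,R/2),\qquad \pi=\sum_{x\notin A}p_x,\qquad F=\sum_{x\in A}\sqrt{p_x}.$$
Apply Jensen's inequality, under the posterior, to the variable that equals $p_x^{-1/2}$ on $A$ and $1$ elsewhere. It gives
$$\sum_{x\in A}p_x\log\frac1{p_x}\le2\log(F+\pi)\le\log(2F^2+2).$$
The points outside $A$ contribute at most $\pi\log(M/\pi)\le\pi L+1/e$ to the posterior entropy. By Lemma 2, $\mathbb E\pi=\mathbb P[X\notin A]\le e^{-\Omega(L)}$.

Integrating the geometric mean of two Gaussian densities shows that
$$\mathbb E\sqrt{p_xp_{x'}}=M^{-1}e^{-\alpha\lambda_c\|x-x'\|^2/8}.$$
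Any two points of $A$ are within distance $R$, so Lemma 1 gives $\mathbb EF^2\le\frac\theta{\theta-1}e^\Delta$. A second use of Jensen's inequality yields
$$H(\alpha\lambda_c)\le\Delta+\log\frac\theta{\theta-1}+\log4+\frac1e+o(1).$$
The claim follows because $\log4+1/e<2$. ∎

*Proof of Lemma 7.* Condition on the signal being the image of a genuine point $c$. All estimates below are uniform in $c$.

The coordinate added in Lemma 4 varies over $C$, before rescaling, by at most $\max_{c'\in C}\|c'\|^2/\sqrt{\lambda_c}=o(\sqrt G)$. Hence the log-likelihood ratio of $c'\in C$ against $c$, divided by $\sqrt\beta$, equals the score
$$\Sigma(c')=\langle Z,c'-c\rangle-\frac{\sqrt\beta}2\|c'-c\|^2$$
up to an error $o_{\mathbb P}(G)$ that is uniform in $c'$. The middle coordinate lies in $[0,1]$ and contributes $O_{\mathbb P}(1)$, also uniformly. Flipping bit $i$ of the word contributes $b\zeta_i-\sqrt\beta\,b^2/2$, where the $\zeta_i$ are independent standard Gaussians.

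A genuine point therefore has score at most $\sum_{i\le jk}(b\zeta_i-b^2/2)_++O_{\mathbb P}(1)$. Since $z_+\le e^{z/2}$, each summand has mean at most $e^{-b^2/8}=1/k$. The variance of the sum is $O(G)$, because $k$ is fixed. Thus
$$\max_{c'\text{ genuine}}\Sigma(c')\le j+o_{\mathbb P}(G)\le\frac v{b^2}\,G+o_{\mathbb P}(G).$$

To obtain a decoy, flip in each block the bit with the largest $\zeta_i$, and choose the direction $e_i$ with the largest noise. Each block maximum has mean $\eta_kb/2$ and bounded variance, and the blocks are independent. The maximum of $K$ independent standard Gaussians is $(1+o_{\mathbb P}(1))\sqrt{2G}$. Since $jb^2=vG+O(1)$, this decoy has score
$$\Big(\frac{\eta_kv}2+\sqrt{2u}-\frac{\sqrt\beta}2(u+v)\Big)G+o_{\mathbb P}(G).$$
By (11) and $\eta_k\le1$, the coefficient of $G$ is at least $(\eta_ks-\sqrt\beta)\kappa(s^2)$. By (12), it is strictly larger than $v/b^2$. ∎

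## Appendix C. Useful lemmas

**Lemma 8.** *For a $\delta$-admissible prior, $\theta>1$ and $w_0\ge0$,*
$$\mathbb E\sum_{x\in S:\ w(X,x)\ge w_0}e^{-\theta Lw(X,x)}\le\frac\theta{\theta-1}\,e^{\Delta-(\theta-1)Lw_0}.$$

*Proof.* The expected number of points with $w(X,x)\le y$ is at most $e^{Ly+\Delta}$. For $y\le1$ this is (2), and for $y>1$ it follows from $|S|=e^L$. For $w\ge w_0$ we can write
$$e^{-\theta Lw}=\int_{w_0}^\infty\theta Le^{-\theta Ly}\,\mathbf 1\{w\le y\}\,dy.$$
The expected sum is thus at most $\int_{w_0}^\infty\theta Le^{\Delta-(\theta-1)Ly}\,dy$, which equals the stated bound. ∎

**Lemma 9** (classical strong converse). *For fixed $\beta<1$ and any uniform priors on $M\to\infty$ unit vectors, $\mathrm{MEP}(\beta\lambda_c)\to1$.*

*Proof.* Put $\mu=\sqrt{2\beta L}$. On the event $\langle Y,x\rangle\le\mu+L^{1/4}$, the density of $Y$ given $X=x$ with respect to the standard Gaussian law is at most $e^{\beta L+\mu L^{1/4}}$. The decision regions $\{\hat X=x\}$ are disjoint, so
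$$\mathbb P[\hat X=X]\le\mathbb P[\zeta>L^{1/4}]+M^{-1}e^{\beta L+\mu L^{1/4}}\to0.$$
∎
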